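\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\sfC}{\mathsf{C}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\sfE}{\mathsf{E}}
\newcommand{\sfF}{\mathsf{F}}
\newcommand{\sfG}{\mathsf{G}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{The Exact Number of Bayes Rules for Hypothesis Testing under a General Criterion when Likelihood Ratios Have Atoms}
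\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simple $M$-ary hypothesis testing is studied for an arbitrary objective and arbitrary constraints on the error probabilities. It is known that an optimal rule can be formed by randomizing among $M(M-1)+1$ deterministic rules of Bayes type. This number is reduced, for every model, to $t(M-1)+1$, where $t\le M$ is the least dimension of a subspace that meets nontrivially each subspace in which the likelihood vector falls with positive probability. A converse is proved for individual models. The two results give the exact number of rules for light-tailed discrete models and for a wide class of mixed discrete and continuous models: it is $a(M-1)+1$, where $a$ is the dimension spanned by the atoms of the likelihood ratios. For example, $M\ge3$ signals in Gaussian noise require exactly $M$ rules if the observation can be erased, and exactly $2M-1$ rules if a scalar observation saturates at both ends.
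\end{abstract}

\section{Problem Statement}\label{sec:problem}

Let an observation $\boldsymbol{Y}$ with values in $\Gamma$ obey one of $M\ge2$ simple hypotheses
\begin{equation}
\calH_j:\ \boldsymbol{Y}\sim f_j,\qquad j=0,\ldots,M-1.
\end{equation}
The densities are taken with respect to a $\sigma$-finite measure $\mu$, so the observation may be discrete, continuous or mixed. A decision rule is a measurable map $\bdelta=(\delta_0,\ldots,\delta_{M-1})$ from $\Gamma$ to the probability simplex, and $\sfD$ is the set of all rules. Under $\calH_j$, the rule selects $\calH_i$ with probability
\begin{equation}\label{eq:pij}
p_{ij}=\int_\Gamma\delta_i(\by)f_j(\by)\,\mu(d\by).
\end{equation}
Writing $\bp(\bdelta)=(p_{ij})_{i\ne j}$, we study the problem
\begin{equation}\label{eq:opt}
\begin{aligned}
\underset{\bdelta\in\sfD}{\text{minimize}}\quad&g_0(\bp(\bdelta))\\
\text{subject to}\quad&g_k(\bp(\bdelta))\le0,\quad k=1,\ldots,m_1,\\
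&h_k(\bp(\bdelta))=0,\quad k=1,\ldots,m_2,
\end{aligned}
\end{equation}
in which the functions are arbitrary and a solution is assumed to exist. The Bayesian, minimax, Neyman--Pearson and prospect theory criteria have this form. So does the distance to any prescribed achievable error vector. Hence a family of rules solves every instance of \eqref{eq:opt} if and only if it reproduces every achievable error vector.

Dulek, Ozturk and Gezici \cite{DOG} proved that \eqref{eq:opt} is solved by a randomization among at most $M(M-1)+1$ deterministic rules, each of which selects an index $i$ minimizing $\sum_{j\ne i}v_{ij}f_j(\by)$ for some real weights $v_{ij}$. They lowered this number to two when ties have probability zero for all weights. For $M\ge3$, however, no model meets that condition, even if the zero weight vector is excluded: taking $v_{ij}=0$ for $i\le1$ and $v_{ij}=1$ for $i\ge2$ ties the decisions $0$ and $1$ everywhere. The bound of \cite{DOG} is therefore $M(M-1)+1$ for all models with $M\ge3$.

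A similar dimension count appears in multiclass classification, where the bound is one more than the number of confusion matrix entries used by the criterion \cite[Prop.~10]{Nar}. Mixtures of two classifiers are stated in \cite{Wang} under an absolute continuity assumption on the class probabilities, which excludes atoms. Mixtures of two rules for composite binary testing are given in \cite[Remark~6]{Song}, but those rules may themselves randomize on their boundaries. For atomless observations, randomization can be removed altogether \cite{DWW}, although the Bayes structure is then lost.

In this letter, we bound the number of rules in terms of the geometry of the likelihood ratios, with no assumption on the model. We then show that the bound is the exact answer for many models whose likelihood ratios have atoms. Such atoms are produced by quantization, counting, saturation and erasure.

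\section{Preliminaries}\label{sec:prelim}

Let $\bff=(f_0,\ldots,f_{M-1})^T$, and delete from $\Gamma$ the points where $\bff=\boldsymbol0$. The finite measure $d\nu=\sum_jf_j\,d\mu$ then has the same null sets as $\mu$, and ``almost everywhere'' (a.e.) means with probability one under every hypothesis. We use the matrix $P(\bdelta)=[p_{ij}]$, which carries the same information as $\bp(\bdelta)$ because its columns sum to one. Matrices have the inner product $\ip{W}{P}=\sum_{i,j}w_{ij}p_{ij}$ and the associated norm. The $i$th row of $W$ is $\bw_i^T$, the unit coordinate vectors are $\be_i$, and $\ri$ denotes relative interior.

\subsection{Bayes rules and the resolution of ties}

For any real $M\times M$ matrix $W$,
\begin{equation}\label{eq:bayes}
\ip{W}{P(\bdelta)}=\int_\Gamma\sum_i\delta_i\,\bw_i^T\bff\,d\mu
\ \ge\int_\Gamma\min_i\bw_i^T\bff\,d\mu .
\end{equation}
Equality holds if and only if $\bdelta(\by)$ is a.e.\ supported on the minimizing indices. Subtracting a common vector from all rows makes the diagonal of $W$ zero without changing these indices, and gives the weights $v_{ij}$ of \cite{DOG}.

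We call $W$, and the rule it defines, \emph{tie-free} if the minimizing index is a.e.\ unique. More generally, a list $W^1,\ldots,W^k$ defines a \emph{lexicographic Bayes rule} if the index $i$ that minimizes
\begin{equation}\label{eq:lex}
\big((\bw^1_i)^T\bff(\by),\ldots,(\bw^k_i)^T\bff(\by)\big)
\end{equation}
in lexicographic order is a.e.\ unique. The rule selects that index. It is a deterministic rule of the form used in \cite{DOG}, with the additional requirement that ties be resolved by further comparisons of the same kind. Some requirement on ties is needed, since every rule attains equality in \eqref{eq:bayes} for $W=0$.

\subsection{Atoms and transversal subspaces}

A linear subspace $L\subseteq\bbR^M$ is \emph{charged} if $\nu\{\bff\in L\}>0$. A charged line is an \emph{atom}; it represents a value of the likelihood ratios that occurs with positive probability. Let $A$ be the span of all atoms, and let $a=\dim A$.

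A subspace $S\subseteq\bbR^M$ is a \emph{transversal} if $S\cap L\ne\{\boldsymbol0\}$ for every charged $L$. Define
\begin{equation}\label{eq:t}
t=\min\{\dim S:\ S\text{ is a transversal}\}.
\end{equation}
Every transversal contains $A$, and $\bbR^M$ is a transversal. Thus $\max\{a,1\}\le t\le M$.

Let $\calL$ be the family of charged subspaces that are minimal under inclusion. Every charged subspace contains a member of $\calL$.

\emph{\textbf{Property 1:} The family $\calL$ is countable. If $\bu^\perp$ contains no member of $\calL$, then $\bu^T\bff\ne0$ a.e. Tie-free matrices are dense.}

\textbf{Proof:} By minimality, the intersection of two distinct members of $\calL$ is not charged. The events $\{\bff\in L\}$, $L\in\calL$, are thus disjoint up to null sets and have positive measure. Since $\nu$ is finite, there are countably many of them. If $\bu^\perp$ contains no member of $\calL$, it is not charged, which is the second claim. Consequently, $W$ is tie-free unless $\bw_i-\bw_j\perp L$ for some $i\ne j$ and some $L\in\calL$. These exceptions lie in countably many proper subspaces.\hfill$\blacksquare$

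\subsection{The achievable set}

Let $\sfP=\{P(\bdelta):\bdelta\in\sfD\}$, and let $\sfE\subseteq\sfP$ be the set of matrices of lexicographic Bayes rules. The next two properties are essentially known. See \cite{DWW,Tsi} for the achievable set, and \cite{Bourne,Whit} for extreme points under regularity assumptions, where lexicographic rules appear as hierarchical power diagrams. We give proofs that allow atoms.

\emph{\textbf{Property 2:} The set $\sfP$ is compact and convex, and every point of $\sfE$ is an extreme point of $\sfP$.}

\textbf{Proof:} The set $\sfD$ is convex and weak$^*$ compact in $L^\infty(\mu)^M$, and \eqref{eq:pij} is linear and weak$^*$ continuous. Now apply the equality condition in \eqref{eq:bayes} repeatedly, each time to the indices that remain tied. It shows that the rule \eqref{eq:lex} is a.e.\ the only one that minimizes $\ip{W^1}{P}$, then $\ip{W^2}{P}$ among those minimizers, and so on. A unique successive minimizer of linear functions is extreme.\hfill$\blacksquare$

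\emph{\textbf{Property 3:} The set $\sfE$ is the closure of the set of matrices of tie-free rules. In particular, it is compact.}

\textbf{Proof:} Given the rule \eqref{eq:lex}, choose a tie-free $W_n$ within distance $n^{-k}$ of $\sum_{l=1}^kn^{1-l}W^l$. For a.e.\ $\by$, the decision of $W_n$ eventually equals that of \eqref{eq:lex}. Dominated convergence gives one inclusion.

For the other, we claim that every sequence $W_n$ has a subsequence and a finite list $W^1,\ldots,W^k$ with the following property. For each matrix $Z$, the sign of $\ip{W_n}{Z}$ is eventually the sign of the first nonzero number among $\ip{W^1}{Z},\ldots,\ip{W^k}{Z}$, and is eventually zero if there is none.

We use induction on the dimension of a subspace containing the sequence. If $W_n=0$ infinitely often, take the empty list. Otherwise pass to a subsequence with $W_n/\|W_n\|\to W^1$. This settles all $Z$ with $\ip{W^1}{Z}\ne0$. For the remaining $Z$, we may replace $W_n$ by its projection onto the orthogonal complement of $W^1$, and the induction hypothesis applies.

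Now let the $W_n$ be tie-free, and take $Z=(\be_i-\be_j)\bff(\by)^T$. At each $\by$, all comparisons made by $W_n$ eventually agree with those made by \eqref{eq:lex}. Hence \eqref{eq:lex} has an a.e.\ unique minimizer, and the rules converge to it a.e.\ along the subsequence. Dominated convergence completes the proof.\hfill$\blacksquare$

\section{Characterization of Optimal Decision Rules}\label{sec:main}

Let $N$ be the least integer such that every point of $\sfP$ is a convex combination of at most $N$ points of $\sfE$. It is the number of lexicographic Bayes rules needed to solve all problems \eqref{eq:opt} for the given model.

A dimension count on all of $\sfP$ gives $M(M-1)+1$. To do better, we cut $\sfP$ by an affine space of low dimension through the optimal point. Cutting a convex set usually creates new extreme points, which would correspond to randomized rules. The following lemma shows that a cut along a transversal is still generated by deterministic Bayes rules. For a subspace $S\subseteq\bbR^M$, let $\calS$ be the space of $M\times M$ matrices whose rows lie in $S$ and sum to zero. Its dimension is $(M-1)\dim S$.

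\emph{\textbf{Lemma 1:} Let $S$ be a transversal, let $P^*\in\ri\sfP$, and put $\sfC=\sfP\cap(P^*+\calS)$. Let $\sfG$ be the set of points of $\sfC$ that are matrices of tie-free rules. Then $\sfC$ is the closure of $\conv\sfG$, and $P^*\in\conv\sfG$.}

\textbf{Proof:} The proof is given in Appendix~\ref{app:one}.

The converse uses a mild condition on the atoms. A family of atoms has \emph{light tails} if it is finite, or if it can be listed as $L_1,L_2,\ldots$ so that
\begin{equation}\label{eq:tail}
\tau_n=\sum_{k>n}\nu\{\bff\in L_k\}=o(n^{-c})\quad\text{for every }c>0.
\end{equation}
This property passes to subfamilies.

\emph{\textbf{Theorem:}\\
Part 1: For every model, \eqref{eq:opt} is solved by a randomization among at most
\begin{equation}\label{eq:upper}
t(M-1)+1
\end{equation}
lexicographic Bayes rules. If the optimal matrix lies in $\ri\sfP$, the rules can be taken tie-free.\\
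Part 2: Let $A_0\ne\{\boldsymbol0\}$ be a subspace spanned by atoms. Suppose that the atoms in $A_0$ have light tails, and that $\bff(\by)$ lies in an atom for a.e.\ $\by$ with $\bff(\by)\in A_0$. Then
\begin{equation}\label{eq:lower}
N\ge(M-1)\dim A_0+1,
\end{equation}
and the points requiring at least this many rules form a nonempty relatively open subset of $\sfP$. If $A_0$ contains finitely many atoms, \eqref{eq:lower} holds even when all deterministic rules based on the likelihood ratios are allowed.}

\textbf{Proof:} \emph{Part 1:} Let $P^*$ be the matrix of an optimal rule, and let $S$ be a transversal of dimension $t$. If $P^*\in\ri\sfP$, Lemma~1 gives $P^*\in\conv\sfG$. The set $\sfG$ lies in an affine space of dimension $t(M-1)$, so Carath\'eodory's theorem \cite[Thm.~17.1]{Rock} represents $P^*$ by at most $t(M-1)+1$ of its points.

Any other $P^*\in\sfP$ is a limit of points of $\ri\sfP$. Represent each of them as above. By Property~3, the coefficients and the component matrices converge along a subsequence, and the limiting components lie in $\sfE$. The resulting randomization has matrix $P^*$, so it is feasible and optimal.

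\emph{Part 2:} Put $m=(M-1)\dim A_0$. We first find a face of $\sfP$ on which only the decisions at the atoms in $A_0$ are free.

There is a vector $\bu\perp A_0$ such that $\bu^T\bff\ne0$ a.e.\ on $\{\bff\notin A_0\}$. If this event is null, take $\bu=\boldsymbol0$. Otherwise apply Property~1 to the restriction of $\nu$ to the event. None of its countably many minimal charged subspaces $L$ is contained in $A_0$. Each $L^\perp\cap A_0^\perp$ is therefore a proper subspace of $A_0^\perp$, and we choose $\bu\in A_0^\perp$ outside all of them.

Let $W$ have rows $\bw_i=i\bu$, and let $\sfF$ be the set of minimizers of $\ip{W}{\cdot}$ on $\sfP$. By \eqref{eq:bayes}, $P(\bdelta)\in\sfF$ if and only if $\bdelta$ a.e.\ selects $0$ where $\bu^T\bff>0$ and $M-1$ where $\bu^T\bff<0$. Let $L_1,L_2,\ldots$ be the atoms in $A_0$, ordered as in \eqref{eq:tail}, and put $\bg_k=\int_{\{\bff\in L_k\}}\bff\,d\mu$. For a fixed matrix $P_0$,
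\begin{equation}\label{eq:face}
\sfF=\Big\{P_0+\sum_k\bq_k\bg_k^T:\ \bq_k\text{ probability vectors}\Big\}.
\end{equation}
The vectors $\bg_k$ span $A_0$, so $\dim\sfF=m$. Since $\sfF$ is a face, a convex combination with positive coefficients lies in $\sfF$ only if all its components do.

Next we count the ways in which lexicographic Bayes rules can act on $L_1,\ldots,L_n$. By the first paragraph of the proof of Property~3, each such assignment is produced by a single weight matrix with a unique minimizer on each of these atoms. After a small perturbation, that matrix avoids the $h=nM(M-1)/2$ hyperplanes
\[
(\bw_i-\bw_j)^T\bg_k=0,\qquad i<j,\quad k\le n.
\]
The assignment depends only on the region of this arrangement that contains the matrix. Since $h$ hyperplanes divide $\bbR^{M^2}$ into at most $\sum_{l\le M^2}\binom hl$ regions \cite[Sec.~6.1]{MatDG}, there are $O(n^{M^2})$ assignments.

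Two rules that have their matrices in $\sfF$ and agree on $L_1,\ldots,L_n$ have matrices at distance at most $2\tau_n$. Choose one point of $\sfE\cap\sfF$ for each assignment that occurs there. Every convex combination of $m$ points of $\sfE\cap\sfF$ is then within $2\tau_n$ of the convex hull of $m$ chosen points. There are $O(n^{mM^2})$ such hulls, each of dimension at most $m-1$ and of bounded diameter. Hence these combinations fill a subset of $\sfF$ of $m$-dimensional volume
\[
O\big(n^{mM^2}\tau_n\big).
\]
This tends to zero by \eqref{eq:tail}. For a finite family, take $n$ to be its size, so that $\tau_n=0$. Almost every point of $\sfF$ therefore requires at least $m+1$ rules.

The convex combinations of $m$ points of $\sfE$ form a compact set, which gives the openness claim. Finally, a deterministic rule based on the likelihood ratios is constant on each event $\{\bff\in L_k\}$. If there are finitely many $L_k$, such rules give finitely many points of $\sfF$. The convex hulls of $m$ of these points cannot cover $\sfF$.\hfill$\blacksquare$

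The proof of Part~1 gives more than the count. Each component matrix differs from $P^*$ by an element of $\calS$. Thus every rule in the randomization, taken alone, already has the optimal value of $\sum_ju_jp_{ij}$ for all $i$ and all $\bu\perp S$.

Part~1 also shows that the bound of \cite{DOG} can be attained only when there are $M$ linearly independent atoms. Indeed, if $a<M$, any hyperplane containing $A$ is a transversal, because it meets every subspace of dimension at least two.

The two parts coincide whenever $A$ is a transversal and satisfies the hypotheses of Part~2. A condition that is easy to check is the following:
\begin{quote}
(H) For every $\bu\ne\boldsymbol0$, the vector $\bff(\by)$ lies in an atom for a.e.\ $\by$ with $\bu^T\bff(\by)=0$.
\end{quote}
Every discrete model satisfies (H). So does a model consisting of point masses and a continuous part whose densities are linearly independent and real analytic on a connected open set, since a nonzero analytic function on such a set vanishes only on a Lebesgue null set.

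If (H) holds and there are no atoms, then $t=1$ and \eqref{eq:upper} gives $M$ rules. The next lemma supplies the exact value at this endpoint.

\emph{\textbf{Lemma 2:} If no proper subspace of $\bbR^M$ is charged, every point of $\sfP$ is the midpoint of two points of $\sfE$.}

\textbf{Proof:} The proof is given in Appendix~\ref{app:two}.

\emph{\textbf{Corollary:} Suppose that (H) holds and that the atoms have light tails. If $a<M$, or if the observation is discrete, then
\begin{equation}\label{eq:exact}
N=\max\{2,\ a(M-1)+1\}.
\end{equation}
In the remaining case, $(M-1)^2+1\le N\le M(M-1)+1$.}

\textbf{Proof:} There are countably many atoms, so (H) implies that every charged proper subspace contains one.

If $a=0$, Lemma~2 gives $N\le2$. The set $\sfP$ is not a single point, so it has points that are not extreme, and $N=2$ by Property~2.

If $a\ge1$, every charged subspace contains an atom. Hence $A$ is a transversal and $t=a$. Part~2 applies with $A_0=A$ if the observation is discrete. It also applies if $a<M$, by (H) with $\bu\perp A$. This proves \eqref{eq:exact}. In the remaining case $a=M$, and we let $A_0$ be the span of $M-1$ independent atoms.\hfill$\blacksquare$

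The value \eqref{eq:exact} does not depend on the total probability of the atoms. A single atom, however rare, raises the number of rules from $2$ to $M$.

\section{Numerical Examples}\label{sec:examples}

We first consider $M$ distinct signals in white Gaussian noise, with the observation replaced by an erasure symbol with probability $\rho\in(0,1)$ under every hypothesis. Condition (H) holds, and the only atom is spanned by $(1,\ldots,1)^T$. Thus $N=M$.

All $M$ rules can be needed for a classical criterion. Take the four signals $(\pm2,\pm2)$, unit noise variance and $\rho=0.5$, and minimize the largest conditional error probability. Without erasure, the maximum likelihood rule errs with probability $1-\Phi(2)^2\approx0.0450$, where $\Phi$ is the standard normal distribution function. There are four ways to extend this rule to the erasure symbol. Their uniform randomization has error probability
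\[
0.5\cdot0.75+0.5\,(1-\Phi(2)^2)\approx0.3975
\]
under each hypothesis. It is Bayes for the uniform prior and has equal risks, so it is minimax. With three deterministic rules, some hypothesis is never selected after an erasure, and the objective is at least $0.5$. By the theorem, four rules also suffice for every other criterion, whereas the bound of \cite{DOG} is $13$.

In the second example, a scalar observation with mean $\theta_j$ and unit Gaussian noise is clipped to $[-T,T]$, where $T>0$ and $\theta_0<\cdots<\theta_{M-1}$. The two saturation levels give atoms spanned by
\[
\bg_-=\big(\Phi(-T-\theta_j)\big)_j,\qquad
\bg_+=\big(\Phi(\theta_j-T)\big)_j .
\]
Both vectors are positive. The first decreases strictly with $j$ and the second increases strictly, so $a=2$. Hence $N=2M-1$ for all $M\ge3$ and all $T$.

For an explicit point with $M=3$, take $\bq_-=(\frac13,\frac13,\frac13)^T$ and $\bq_+=(0.1,0.2,0.7)^T$ in \eqref{eq:face}. A deterministic rule on this face is specified by its pair of decisions at $-T$ and $T$. A randomization attains the point exactly when the law of this pair has marginals $\bq_-$ and $\bq_+$. Four pairs, viewed as edges, cannot connect a bipartite graph on $3+3$ vertices. They would force a nonempty proper partial sum of $\bq_-$ to equal one of $\bq_+$, which does not happen. Five pairs suffice: use $(0,0)$, $(0,1)$, $(0,2)$, $(1,2)$ and $(2,2)$ with probabilities $\frac1{10}$, $\frac15$, $\frac1{30}$, $\frac13$ and $\frac13$.

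For a finite observation alphabet, $a$ is the rank of the matrix $[f_j(\by)]$. For Poisson observations with distinct positive rates, the tails are light, and a Vandermonde determinant shows that $\bff(0),\ldots,\bff(M-1)$ are independent. The bound of \cite{DOG} is therefore exact for every such Poisson model. Table~\ref{tab:N} collects these values.

\begin{table}[t]
\centering
\caption{Exact number $N$ of rules, for $M\ge3$}
\label{tab:N}
\begin{tabular}{lccc}
\hline
Observation & $a$ & $N$ & $M=8$\\
\hline
Gaussian & $0$ & $2$ & $2$\\
Gaussian with erasures & $1$ & $M$ & $8$\\
Clipped Gaussian & $2$ & $2M-1$ & $15$\\
Poisson & $M$ & $M(M-1)+1$ & $57$\\
\hline
Bound of \cite{DOG}, all four models & & $M(M-1)+1$ & $57$\\
\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}

For any criterion based on error probabilities, $t(M-1)+1$ lexicographic Bayes rules suffice. For the models covered by \eqref{eq:exact}, the number that is needed depends only on $M$ and on the dimension spanned by the atoms. Lemma~1 and the theorem do not use the equality of the numbers of decisions and hypotheses. With $K\ge2$ decisions, the same proofs apply to $K\times M$ matrices and replace the factor $M-1$ by $K-1$. This covers reject options and $K$-level sensor quantizers.

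The upper and lower bounds need not agree when the continuous part of the model charges $A$, or charges a subspace that meets $A$ only at the origin. Apart from the case settled by Lemma~2, we do not determine the exact number for such models.

\appendices

\section{Proof of Lemma 1}\label{app:one}

We use Lagrange multipliers as in the generalized Neyman--Pearson lemma \cite{DW} and in the construction of power diagrams with prescribed cell masses \cite{AHA}. The role of the transversal is to prevent the multipliers from creating ties.

For each $L\in\calL$, fix a nonzero $\bg_L\in S\cap L$. The matrices
\[
Z_{ijL}=(\be_i-\be_j)\bg_L^T,\qquad i\ne j,\quad L\in\calL,
\]
are countably many nonzero elements of $\calS$. Hence the matrices $B\in\calS$ with $\ip{B}{Z_{ijL}}\ne0$ for all $i\ne j$ and all $L$ are dense in $\calS$. Fix such a $B$, and let $Q$ minimize $\ip{B}{\cdot}$ on the compact set $\sfC$.

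If the relative interiors of two convex sets meet, the normal cone of their intersection is the sum of their normal cones \cite[Cor.~23.8.1]{Rock}. This applies to $\sfP$ and $P^*+\calS$, because $P^*\in\ri\sfP$. So there is a matrix $\Lambda\perp\calS$ such that $Q$ minimizes $\ip{W}{\cdot}$ on all of $\sfP$, where $W=B+\Lambda$. For $i\ne j$ and $L\in\calL$,
\[
(\bw_i-\bw_j)^T\bg_L=\ip{W}{Z_{ijL}}=\ip{B}{Z_{ijL}}\ne0 .
\]
By Property~1, $W$ is tie-free. By \eqref{eq:bayes}, its rule gives the only minimizer of $\ip{W}{\cdot}$ on $\sfP$. Therefore $Q\in\sfG$.

We have shown that
\[
\inf_{P\in\sfG}\ip{B}{P}=\min_{P\in\sfC}\ip{B}{P}
\]
for a dense set of $B\in\calS$. Both sides are continuous in $B$, so equality holds on all of $\calS$. Since $\sfG\subseteq\sfC\subseteq P^*+\calS$, the separation theorem shows that $\sfC$ is the closure of $\conv\sfG$.

Finally, $\ri\sfC=(\ri\sfP)\cap(P^*+\calS)$ \cite[Cor.~6.5.1]{Rock}, and this set contains $P^*$. A convex set and its closure have the same relative interior \cite[Thm.~6.3]{Rock}. Hence $P^*\in\conv\sfG$.\hfill$\blacksquare$

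\section{Proof of Lemma 2}\label{app:two}

We use the Borsuk--Ulam theorem: a continuous odd map from the unit sphere of $\bbR^M$ to $\bbR^{M-1}$ has a zero \cite{MatBU}. Equivariant topology was applied to averages of points in faces of polytopes by Dobbins \cite{Dob}.

By Property~3, it suffices to treat $P^*\in\ri\sfP$. By assumption, every matrix with distinct rows is tie-free.

Let $\calU$ be the space of matrices whose rows sum to the zero vector, so that $\sfP\subseteq P^*+\calU$. Suppose that $W\in\calU$ and that $\ip{W}{\cdot}$ is constant on $\sfP$. Applying \eqref{eq:bayes} to $W$ and $-W$ gives $\min_i\bw_i^T\bff=\max_i\bw_i^T\bff$ a.e. The rows of $W$ are then equal, so $W=0$. Thus $\sfP$ contains a ball of some radius $\eta>0$ about $P^*$ in $P^*+\calU$.

\emph{Step 1: Choice of two weight matrices.} The function
\[
\varphi(W)=\min_{P\in\sfP}\ip{W}{P-P^*}
\]
is concave and Lipschitz, and $\varphi(\Lambda)\le-\eta\|\Lambda\|$ for $\Lambda\in\calU$. For a unit vector $\bu\in\bbR^M$, let $R(\bu)$ have rows $2^i\bu^T$, and put
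\[
\Psi(\Lambda,\bu)=\varphi(\Lambda+R(\bu))+\varphi(\Lambda-R(\bu)).
\]
There is a constant $c$, independent of $\bu$, such that $\Psi(0,\bu)\ge-c$ and $\Psi(\Lambda,\bu)\le c-2\eta\|\Lambda\|$ on $\calU$.

For $\varepsilon>0$, the strictly concave function $\Psi(\Lambda,\bu)-\varepsilon\|\Lambda\|^2$ therefore has a unique maximizer $\Lambda_\varepsilon(\bu)$ on $\calU$, of norm at most $c/\eta$. Uniqueness and boundedness make $\Lambda_\varepsilon$ continuous. Also $\Lambda_\varepsilon(-\bu)=\Lambda_\varepsilon(\bu)$.

Let $r_i(W)=\min_{j\ne i}\|\bw_i-\bw_j\|$. The $M-1$ functions
\[
r_i\big(\Lambda_\varepsilon(\bu)+R(\bu)\big)-r_i\big(\Lambda_\varepsilon(\bu)-R(\bu)\big),
\]
$1\le i\le M-1$, are continuous and odd, so they have a common zero $\bu_\varepsilon$. Let $(\Lambda,\bu)$ be a limit point of $(\Lambda_\varepsilon(\bu_\varepsilon),\bu_\varepsilon)$ as $\varepsilon\to0$, and set $W^\pm=\Lambda\pm R(\bu)$. By continuity, $\Lambda$ maximizes $\Psi(\cdot,\bu)$ on $\calU$, and
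\begin{equation}\label{eq:equal}
r_i(W^+)=r_i(W^-),\qquad 1\le i\le M-1.
\end{equation}

\emph{Step 2: Both matrices have distinct rows.} Form a bipartite multigraph. On one side, the vertices are the classes of indices with equal rows in $W^+$. On the other side, they are the corresponding classes for $W^-$. Each index $i$ is an edge joining its two classes.

Suppose that distinct edges $i_1,\ldots,i_{2k}$, $k\ge1$, form a cycle. Consecutive terms cancel in pairs, so
\[
\sum_l(-1)^l\bw^+_{i_l}=\sum_l(-1)^l\bw^-_{i_l}=\boldsymbol0 .
\]
Subtracting gives $\sum_l(-1)^l2^{i_l}=0$, which is impossible for distinct powers of two. The graph is therefore a forest.

If two rows of $W^+$ or of $W^-$ coincide, some tree of the forest has at least two edges. That tree has two different edges that each join a leaf to a vertex of degree at least two. For such an edge $i$, exactly one of $r_i(W^+)$ and $r_i(W^-)$ is zero. One of the two edges has $i\ne0$, which contradicts \eqref{eq:equal}. Hence $W^+$ and $W^-$ are tie-free. Let $P^+,P^-\in\sfE$ be the matrices of their rules.

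\emph{Step 3: The midpoint.} Adding an element of $\calU^\perp$ to $\Lambda$ does not change $\Psi$, so $\Lambda$ maximizes $\Psi(\cdot,\bu)$ over all matrices. The supergradients of $\varphi$ at $W$ are the matrices $P-P^*$ for which $P$ minimizes $\ip{W}{\cdot}$ on $\sfP$ \cite[Cor.~23.5.3]{Rock}. Superdifferentials of finite concave functions add \cite[Thm.~23.8]{Rock}. Optimality of $\Lambda$ thus gives $(P^+-P^*)+(P^--P^*)=0$.\hfill$\blacksquare$

\end{document}
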